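\documentclass[onecolumn,10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}

\title{One Inequality Is Enough: A Short Convergence Proof for VR-SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
VR-SGD is a variant of SVRG that averages each epoch to form the next snapshot but continues from the last iterate. Shang~\cite{shang} proved an $\mathcal{O}(1/S)$ rate after $S$ epochs for convex objectives, and a linear rate for strongly convex objectives under an extra assumption on the iterates. We derive all of these guarantees from one inequality with a short proof. The idea is to measure progress by the scaled squared distance to a minimizer \emph{minus} the Bregman divergence of the smooth part. The usual descent step between consecutive iterates is then unnecessary, and one argument covers smooth and non-smooth regularizers, both averaging options, and mini-batches. It also gives smaller constants, removes the extra assumption, and extends the range of learning rates from $\eta<1/(5L)$ to $\eta<1/(2L)$ when the whole epoch is averaged.
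\end{abstract}
}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
We study the composite finite-sum problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb{R}^{d}}F(x):=f(x)+g(x),\qquad f(x):=\frac1n\sum_{i=1}^{n}f_i(x),
\end{equation}
where the components $f_i$ are smooth and convex, and the regularizer $g$ is convex but need not be differentiable. Ridge regression, the Lasso and regularized logistic regression are all of this form.

\subsection{Stochastic Variance Reduction}
SVRG~\cite{jz} and Prox-SVRG~\cite{xz} solve \eqref{eq:problem} in epochs. Each epoch computes one full gradient at a \emph{snapshot point} and uses it to correct a sequence of stochastic gradients. In their classical analyses, the epoch also starts at the snapshot, so a single objective gap describes the state between epochs.

VR-SGD~\cite{shang,journal} separates the two points: the snapshot is an average of the previous epoch, and the \emph{starting point} is its last iterate. The analysis in~\cite{shang} therefore carries the objective gaps at both points, together with a distance. It treats the averaging options and the smooth, non-smooth and mini-batch settings as separate cases. To obtain a linear rate, it assumes that the expected gap at the starting point is at most a constant times the expected gap at the snapshot.

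\subsection{Our Contributions}
We show that, for a suitable potential $V$, every inner step $x\mapsto x^{+}$ with snapshot $\tx$ satisfies
\[
\E\big[F(x^{+})-F(x^{*})+V(x^{+})\big]\le V(x)+\theta\,\big[F(\tx)-F(x^{*})\big],
\]
where $x^*$ is a minimizer and $\theta=L\eta/(1-L\eta)$ for single samples. The objective gap at $x$ does not appear on the right, so the inequality telescopes as it stands. This has the following consequences.
\begin{itemize}
\item The sublinear and linear convergence theorems of~\cite{shang}, restated together as Theorem~\ref{thm:shang}, follow in a few lines each, with smaller constants.
\item The linear rate needs no assumption on the iterates and no lower bound on the epoch length in terms of the condition number (Theorem~\ref{thm:strong}).
\item The guarantees cover the learning rate $3/(7L)$, which is advocated in~\cite{shang} on experimental grounds but lies outside the range analyzed there.
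\end{itemize}

\section{Preliminary and Related Work}
The norm is Euclidean, $[n]=\{1,\ldots,n\}$, and $\E_i$ is the average over $i\in[n]$. The function $g$ is proper, closed and convex, and
$\Prox_{\eta,g}(y):=\arg\min_z\{g(z)+\|z-y\|^2/(2\eta)\}$. We fix a minimizer $x^*$ of $F$, assumed to exist, and write $\Delta(x):=F(x)-F(x^*)$.

\subsection{Basic Assumptions}
\begin{assumption}[Smoothness]\label{as:smooth}
Every $f_i:\mathbb{R}^d\to\mathbb{R}$ is convex and has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}[Strong Convexity]\label{as:strong}
$F$ is $\mu$-strongly convex for some $\mu>0$. We use only the consequence $\Delta(x)\ge\frac{\mu}{2}\|x-x^*\|^2$.
\end{assumption}

We need two textbook facts. First, by \cite[Theorem 2.1.5]{nesterov}, Assumption~\ref{as:smooth} implies that for all $y,z$,
\begin{equation}\label{eq:nesterov}
\frac{1}{2L}\|\nabla f_i(z)-\nabla f_i(y)\|^2\le f_i(z)-f_i(y)-\langle\nabla f_i(y),z-y\rangle\le\frac L2\|z-y\|^2 .
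\end{equation}
The second matters only for mini-batches. If $u_1,\ldots,u_n$ are vectors with mean $\bar u$, and $I$ is a uniformly random subset of $[n]$ of size $b$, then
\begin{equation}\label{eq:sampling}
\E\Big\|\frac1b\sum_{i\in I}u_i\Big\|^2=\delta\,\E_i\|u_i\|^2+(1-\delta)\|\bar u\|^2,\qquad \delta:=\frac{n-b}{(n-1)b}\in[0,1],
\end{equation}
with $\delta:=1$ when $b=1$. For $b\ge2$, expand the square and note that the mean of $\langle u_i,u_j\rangle$ over pairs $i\ne j$ is $(n\|\bar u\|^2-\E_i\|u_i\|^2)/(n-1)$.

\subsection{Related Work}
The standard way to bound the objective gap of a proximal SVRG method goes back to Xiao and Zhang~\cite{xz}. It combines the descent lemma between consecutive iterates with the proximal optimality condition. It then controls the correlation between the gradient error and the new iterate, and bounds the variance by $4L[\Delta(x)+\Delta(\tx)]$. Finally, the resulting term $\Delta(x)$ is absorbed after a shift of indices, which leaves boundary terms in every epoch. This is the route of~\cite{shang} and of the compact recent exposition of Prox-SVRG by Fareed and Lodhi~\cite{fl}. For other treatments of composite problems, see Khaled \emph{et al.}~\cite{khaled} and Chewi~\cite[Theorem 12.9]{chewi}. Our proof has no such descent step, correlated error term or shift of indices.

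The closest earlier argument is the strongly convex analysis of SAGA by Defazio, Bach and Lacoste-Julien~\cite[Section 5]{saga}. From it we take the use of Young's inequality and \eqref{eq:nesterov} to cancel the component gradients at the current point. That analysis, like the unified one in~\cite{gorbunov}, invokes nonexpansiveness of the proximal map, which discards $g$ and yields a bound on distances. We keep the value of $g$ and move $f$ into the potential, so that the same cancellation bounds the objective gap. Both devices have precedents. Duchi and Singer~\cite{ds} evaluate the loss before a step and the regularizer after it. The kernel $\frac{1}{2\eta}\|\cdot\|^2-f$ is the one that turns deterministic proximal gradient descent into a Bregman proximal point method~\cite{zls}.

Telescoping across epochs, with an averaged snapshot and a last-iterate start, is due to Allen-Zhu and Yuan~\cite{ay}. For smooth problems, Raj and Stich~\cite{rs} and Sebbouh \emph{et al.}~\cite{sebbouh} obtain linear rates with short epochs, and our quantity $W_s$ below is an analogue of the Lyapunov function in~\cite{sebbouh}. Their snapshots are averages with weights that depend on $\mu$. Loopless SVRG~\cite{khr} has a short analysis too, but it refreshes the snapshot at random. Here the algorithm is VR-SGD itself, with uniform weights and a fixed epoch length.

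\section{Variance-Reduced Stochastic Gradient Descent}
\subsection{The Algorithm}
Algorithm~\ref{alg} is VR-SGD with a fixed learning rate $\eta$, the setting of the theorems in~\cite{shang}. The snapshot averages the first $M$ iterates of an epoch, where
\[
M=m-1\ \ \text{(Option I, with $m\ge2$)}\qquad\text{or}\qquad M=m\ \ \text{(Option II)}.
\]
These labels, and all theorem numbers quoted below, are those of~\cite{shang}. The two labels are interchanged in~\cite{journal}.

\begin{algorithm}[t]
\caption{VR-SGD with mini-batch size $b$}
\label{alg}
\begin{algorithmic}[1]
\STATE Choose $x^1_0=\tx^0\in\dom g$.
\FOR{$s=1,\ldots,S$}
\FOR{$k=0,\ldots,m-1$}
\STATE Draw $I\subseteq[n]$ of size $b$ uniformly, independently of the past.
\STATE $v^s_k=\frac1b\sum_{i\in I}\big[\nabla f_i(x^s_k)-\nabla f_i(\tx^{s-1})\big]+\nabla f(\tx^{s-1})$
\STATE $x^s_{k+1}=\Prox_{\eta,g}(x^s_k-\eta v^s_k)$
\ENDFOR
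\STATE $\tx^s=\frac1M\sum_{k=1}^{M}x^s_k$ \ and \ $x^{s+1}_0=x^s_m$
\ENDFOR
\STATE Return $\widehat x^S$, whichever of $\tx^S$ and $\frac1S\sum_{s=1}^S\tx^s$ has the smaller value of $F$.
\end{algorithmic}
\end{algorithm}

For smooth $g$, VR-SGD uses the update $x^s_{k+1}=x^s_k-\eta[v^s_k+\nabla g(x^s_k)]$ instead. This is Algorithm~\ref{alg} applied to the components $f_i+g$ with zero regularizer, so it needs no separate proof. As in \cite[Section 4.1.1]{shang}, $L$ then denotes the smoothness constant of the $f_i+g$.

\subsection{The Guarantees to Be Proved}
Put
\[
\beta:=\frac1{L\eta},\qquad R:=\|\tx^0-x^*\|,\qquad \Delta_s:=\E\,\Delta(\tx^s).
\]
All expectations are finite sums, because the algorithm makes finitely many choices and its iterates lie in $\dom g$. The linear rate in~\cite{shang} relies on one more hypothesis.

\begin{assumption}\label{as:C}
There is a constant $C>0$ such that $\E\,\Delta(x^s_0)\le C\Delta_{s-1}$ for all $s\in[S]$.
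\end{assumption}

\begin{theorem}[Shang~\cite{shang}]\label{thm:shang}
Let Assumption~\ref{as:smooth} hold.

\noindent\emph{(a)} Set $D=(\beta-1)(m-1)-4m+2$ for Option I with $b=1$, and $D=(\beta-1-4\delta)m$ for Option II with any $b$. If $D>0$, then
\[
\E\,\Delta(\widehat x^S)\le\frac{2\delta(m+1)\Delta_0+\frac12\beta(\beta-1)LR^2}{DS}.
\]
\noindent\emph{(b)} Let Assumptions~\ref{as:strong} and~\ref{as:C} also hold, and let $b=1$ and $\beta>3$. If
\[
\rho_C:=\frac{2L\eta(m+C)}{M(1-3L\eta)}+\frac{C(1-L\eta)}{M\mu\eta(1-3L\eta)}<1,
\]
then $\Delta_s\le\rho_C^{\,s}\Delta_0$ for all $s\in[S]$, under either option.
\end{theorem}

Part (a) collects Theorems 1--4 and Corollary 2 of~\cite{shang}, and part (b) collects its Theorems 5 and 6. The conditions $D>0$ and $\beta>3$ make the denominators positive and are imposed in the proofs there. For $b=1$, the hypotheses of each part force $\eta<1/(5L)$.

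\section{Convergence Analysis}
Throughout this section Assumption~\ref{as:smooth} holds, $\beta>1$, and
\[
\theta:=\frac{\delta}{\beta-1},\qquad \tau:=\frac{m\theta}{M}.
\]

We begin with a normalization. Translate so that $x^*=0$, and replace
\[
f_i(x)\ \text{ by }\ f_i(x)-f_i(0)-\langle\nabla f_i(0),x\rangle,\qquad
g(x)\ \text{ by }\ g(x)-g(0)+\langle\nabla f(0),x\rangle .
\]
Every $v^s_k$ loses the vector $\nabla f(0)$ and $g$ gains the corresponding linear term, so the iterates are unchanged. The new $g$ is nonnegative, since optimality of $0$ means $-\nabla f(0)\in\partial g(0)$ for the original functions. We may therefore assume that
\[
f_i(0)=0,\qquad\nabla f_i(0)=0,\qquad g\ge g(0)=0,\qquad\Delta=f+g .
\]
Averaging \eqref{eq:nesterov} over $i$, with $(y,z)=(x,0)$ and with $(y,z)=(0,x)$, gives
\begin{equation}\label{eq:two}
\frac1{2L}\E_i\|\nabla f_i(x)\|^2\le\langle\nabla f(x),x\rangle-f(x),\qquad
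\frac1{2L}\E_i\|\nabla f_i(x)\|^2\le f(x)\le\frac L2\|x\|^2 .
\end{equation}
Our potential is
\[
V(x):=\frac{1}{2\eta}\|x\|^2-f(x).
\]
By \eqref{eq:two} and $\eta<1/L$, it satisfies $0\le V(x)\le\|x\|^2/(2\eta)$.

\begin{lemma}[One step]\label{lem:step}
Let $x^+$ be the result of one inner step from $x$ with snapshot $\tx$. Then, in expectation over the mini-batch,
\[
\E\big[\Delta(x^+)+V(x^+)\big]\le V(x)+\theta\,\Delta(\tx).
\]
\end{lemma}

\begin{proof}
Let $v$ be the gradient estimator and $y=x-\eta v$. Since $(y-x^+)/\eta\in\partial g(x^+)$ and $g(0)=0$,
\[
\eta\,g(x^+)\le\langle y-x^+,x^+\rangle\le\tfrac12\|y\|^2-\tfrac12\|x^+\|^2 .
\]
Now $\Delta+V=g+\|\cdot\|^2/(2\eta)$ and $\E v=\nabla f(x)$, so
\begin{equation}\label{eq:prox}
\E\big[\Delta(x^+)+V(x^+)\big]\le\frac1{2\eta}\E\|y\|^2=\frac1{2\eta}\|x\|^2-\langle\nabla f(x),x\rangle+\frac\eta2\E\|v\|^2 .
\end{equation}
The vector $v$ is the mini-batch mean of $u_i=\nabla f_i(x)-[\nabla f_i(\tx)-\nabla f(\tx)]$. By Young's inequality, and because a variance is at most a second moment,
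\[
\E_i\|u_i\|^2\le\beta\,\E_i\|\nabla f_i(x)\|^2+\frac{\beta}{\beta-1}\E_i\|\nabla f_i(\tx)\|^2 .
\]
Also $\|\bar u\|^2=\|\nabla f(x)\|^2\le\beta\,\E_i\|\nabla f_i(x)\|^2$. Using \eqref{eq:sampling} and $\eta\beta=1/L$, and then \eqref{eq:two}, we get
\[
\frac\eta2\E\|v\|^2\le\frac1{2L}\E_i\|\nabla f_i(x)\|^2+\frac{\theta}{2L}\E_i\|\nabla f_i(\tx)\|^2\le\langle\nabla f(x),x\rangle-f(x)+\theta f(\tx).
\]
Substitute this into \eqref{eq:prox}. The inner products cancel, and $f(\tx)\le\Delta(\tx)$.
\end{proof}

For $s\ge0$, define
\[
V_s:=\E\,V(x^{s+1}_0),\qquad W_s:=V_s+m\theta\Delta_s\ge0 .
\]
Sum Lemma~\ref{lem:step} over the $m$ steps of epoch $s$ and take total expectations. Under either option, convexity and $\Delta\ge0$ give $M\Delta(\tx^s)\le\sum_{k=1}^m\Delta(x^s_k)$. Hence
\begin{equation}\label{eq:epoch}
M\Delta_s+V_s\le W_{s-1}.
\end{equation}

\subsection{Convergence Properties for Non-strongly Convex Problems}
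\begin{theorem}[Convex objectives]\label{thm:convex}
If $\tau<1$, then under either option and for every $b$,
\[
\E\,\Delta(\widehat x^S)\le\frac{\delta m\Delta_0+\frac12\beta(\beta-1)LR^2}{[(\beta-1)M-\delta m]\,S}.
\]
\end{theorem}

\begin{proof}
Inequality \eqref{eq:epoch} says that $(M-m\theta)\Delta_s\le W_{s-1}-W_s$. By convexity and telescoping,
\[
\E\,\Delta(\widehat x^S)\le\frac1S\sum_{s=1}^S\Delta_s\le\frac{W_0}{(M-m\theta)S}\le\frac{m\theta\Delta_0+\frac12\beta LR^2}{(M-m\theta)S}.
\]
Multiply the numerator and the denominator by $\beta-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shang}(a)]
In both cases $(\beta-1)M-\delta m\ge D>0$, so $\beta>1$ and $\tau<1$. Theorem~\ref{thm:convex} applies, and its numerator is at most the required one because $m\le2(m+1)$.
\end{proof}

For $b=1$, the condition $\tau<1$ reads $\eta<1/(2L)$ under Option II and $\eta<(m-1)/((2m-1)L)$ under Option I. The rate $\eta=3/(7L)$ satisfies the first always, and the second as soon as $m\ge5$.

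\subsection{Convergence Properties for Strongly Convex Problems}
Assumption~\ref{as:strong} gives
\begin{equation}\label{eq:growth}
\eta\mu\,V(x)\le\frac\mu2\|x\|^2\le\Delta(x).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:shang}(b)]
By \eqref{eq:epoch}, \eqref{eq:growth} and Assumption~\ref{as:C},
\[
\Delta_s\le\frac{W_{s-1}}{M}\le\Big(\frac{mL\eta}{M(1-L\eta)}+\frac{C}{M\mu\eta}\Big)\Delta_{s-1}\le\rho_C\,\Delta_{s-1},
\]
where the last step compares the two terms with those of $\rho_C$.
\end{proof}

This completes the proof of Theorem~\ref{thm:shang}. A second use of Lemma~\ref{lem:step} shows that Assumption~\ref{as:C} can be dropped.

\begin{theorem}[Strongly convex objectives]\label{thm:strong}
Let Assumption~\ref{as:strong} hold and $\tau<1$. Set
\[
q:=\frac1{1+\eta\mu},\qquad\gamma:=\frac1m\sum_{j=1}^mq^j,\qquad\rho:=\tau+(1-\tau)\gamma,\qquad\sigma:=\tau+\frac1{M\mu\eta}.
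\]
Then $\rho<1$ and $\rho\le\sigma$. Under either option, for every $b$ and every $s\in[S]$,
\[
\Delta_s\le\sigma\rho^{\,s-1}\Delta_0 .
\]
\end{theorem}

\begin{proof}
The bounds on $\rho$ follow from $\gamma<1$ and $\gamma\le1/(m\mu\eta)$. By Lemma~\ref{lem:step} and \eqref{eq:growth},
\[
\E\,V(x^s_{k+1})\le q\,\big[\E\,V(x^s_k)+\theta\Delta_{s-1}\big].
\]
Iterating over the epoch and using $q^m\le\gamma$, we find
\[
V_s\le q^mV_{s-1}+\gamma m\theta\Delta_{s-1}\le\gamma W_{s-1}.
\]
Together with \eqref{eq:epoch}, this gives
\[
W_s=\tau(M\Delta_s+V_s)+(1-\tau)V_s\le\rho\,W_{s-1}.
\]
Thus $M\Delta_s\le W_{s-1}\le\rho^{\,s-1}W_0$. Finally, $W_0\le M\sigma\Delta_0$ by \eqref{eq:growth}.
\end{proof}

For $b=1$ and $\beta>3$, termwise comparison shows that $\sigma\le\rho_1$, where $\rho_1$ is $\rho_C$ at $C=1$. So whenever $\rho_1<1$, we have $\Delta_s\le\rho_1^{\,s}\Delta_0$ without Assumption~\ref{as:C}. No smaller $C$ is available in that assumption unless $\Delta_0=0$, because $x^1_0=\tx^0$.

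Theorem~\ref{thm:strong} also gives the usual complexity of variance reduction. Bernoulli's inequality yields $1-q^j\ge j\eta\mu/(1+m\eta\mu)$ for $j\le m$, and therefore
\[
\frac1{1-\rho}=\frac{1}{(1-\tau)(1-\gamma)}\le\frac2{1-\tau}\Big(1+\frac1{m\mu\eta}\Big).
\]
Take Option II with $b=1$, $m=2n$ and $\eta=3/(7L)$, so that $\tau=3/4$ and an epoch costs at most $5n$ component gradients. For $\epsilon\le\sigma\Delta_0/2$, an expected gap of at most $\epsilon$ is then reached with $\mathcal{O}\big((n+L/\mu)\log(\sigma\Delta_0/\epsilon)\big)$ component gradients. None of these parameter choices depends on $\mu$.

\section{Conclusions}
With the smooth part subtracted from the distance potential, one step of VR-SGD obeys an inequality whose only error term is the gap at the snapshot. Summing it proves the sublinear and linear guarantees of~\cite{shang}, and iterating it within an epoch removes the assumption that linked the starting point to the snapshot. For single samples the analysis stops at $\eta=1/(2L)$. It does not explain the still larger rates, such as $6/(5L)$, that worked in some experiments of~\cite{shang}.

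\end{document}
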